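# Heteroskedastic Linear Regression by Clipping Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit linear regression with $n$ sources of unknown and unequal noise variances, of which $m$ have variance at most $1$. Chaudhary and Bhaskara showed that if $m\ge n^{5/6}$ and each source supplies two observations, then the $d$-dimensional parameter can be estimated to error $\tilde O(d^3(n^5/m^6)^{1/3})$ in time $\mathrm{poly}(n^d)$. We give a short proof of a stronger statement. Under their assumptions, and with *one* observation per source, Huber's classical estimator has error $O(d\sqrt n/m)$ once $m$ exceeds a constant multiple of $d\sqrt n$. The proof streamlines an argument from the literature on oblivious outliers. It consists of an averaging step, a scalar inequality and a variance computation.

## 1 INTRODUCTION

In linear regression, an unknown vector $\beta\in\mathbb R^d$ has to be recovered from noisy values of inner products $\langle x_i,\beta\rangle$. Least squares does this well when all measurements are of similar quality, and it can be reweighted when their qualities differ in a known way. For data pooled from many sensors or users, however, the noise levels may be both unequal (*heteroskedastic*) and unknown. One very noisy source is then enough to ruin least squares.

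The *subset-of-signals* model of Liang and Yuan [2020] measures the difficulty of such data by one number: $m$ of the $n$ sources have variance at most $1$, and we are not told which. The model was first studied for mean estimation, where Compton and Valiant [2024] found nearly optimal rates. Chaudhary and Bhaskara [2026] obtained vanishing error for regression, allowing every source its own distribution of measurement vectors. This paper gives a simpler proof of their main theorem.

### 1.1 OUR RESULTS

**Problem Setup.** Source $i\in[n]$ has a distribution $\mathcal D_i$ on $\mathbb R^d$ and a noise level $\sigma_i$. It supplies $t$ observations of the form $(x_i,y_i)$, where

$$y_i=\langle x_i,\beta\rangle+\eta_i,\qquad x_i\sim\mathcal D_i,\qquad \eta_i\sim\mathcal N(0,\sigma_i^2). \tag{1}$$

All measurement vectors and noise terms are mutually independent, and at least $m$ sources have $\sigma_i\le1$. The $\mathcal D_i$ are supported in the unit ball and are well spread with a constant $c$, as defined in Section 2.

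The following is the main theorem of Chaudhary and Bhaskara [2026] (their Theorems 1.2 and 4.3). Like all their results, it concerns small $d$ and growing $n,m$.

**Theorem 1.1.** *Let $t=2$ and $m\ge n^{5/6}$. In time $\mathrm{poly}(n^d)$ one can compute $\hat\beta$ such that, with probability at least $9/10$,*

$$\|\hat\beta-\beta\|\le\tilde O\left(d^3\left(\frac{n^5}{m^6}\right)^{1/3}\right).$$

We derive it from a non-asymptotic result.

**Theorem 1.2.** *Let $t=1$ and $m\ge100\,d\sqrt n/c^2$. With probability at least $9/10$, the estimate of Algorithm 1 satisfies*

$$\|\hat\beta-\beta\|<\frac{100\,d\sqrt n}{c^2m}$$

*and is found with $n^{O(d)}$ arithmetic operations. For rational input, it can be computed in time polynomial in the input length.*

For fixed $d$, the error vanishes as soon as $m\gg\sqrt n$. In particular, one observation per source suffices at $m=n^{5/6}$, which Chaudhary and Bhaskara left as a question.

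Their proof of Theorem 1.1 reduces regression to mean estimation. It uses the first observations to prune noisy sources. From the second observations it forms an estimate for each well-conditioned $2d$-tuple of surviving sources, and it takes the mode of these estimates. The analysis needs linear representations with no small coefficient, the inequality of Janson [2004] for dependent sums, and a case analysis over variance scales.

We avoid the reduction. We take the normal equations of least squares and clip each residual to $[-2,2]$. At the true $\beta$, the terms of these equations are bounded, independent and centered, whatever the variances, so their sum has size $O(\sqrt n)$. As we move away from $\beta$, every term changes in the direction that opposes the move, if it changes at all. Within distance $1$, the accurate sources alone do so at a rate of order $m/d$. A solution therefore lies within $O(d\sqrt n/m)$ of $\beta$.

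### 1.2 RELATED WORK

The estimator is due to Huber [1964, 1973]. The closest earlier analysis, and the one ours is based on, is that of Tsakonas et al. [2014] for oblivious outliers, as presented and extended by d'Orsi et al. [2021, Section 2.1]. It bounds the gradient of the Huber loss at $\beta$, establishes strong convexity near $\beta$ by matrix concentration, and passes from this local statement to a global one. The threshold $2$, the vector $Z$ and the matrix $A$ used below all appear there.

We replace the Hessian and the local-to-global step by one scalar inequality, and matrix concentration by additivity of variance. The inequality uses monotonicity of the estimating equation along a ray, a classical device for M-estimators (see, e.g., Yohai and Maronna [1979]). The main theorems of Tsakonas et al. and d'Orsi et al. do not apply to (1) as stated. They require either a Gaussian design or a lower bound on $\Pr[|\eta_i|\le1]$ for *every* $i$. Our contribution is to observe that their strategy works in the model of Chaudhary and Bhaskara, and to reduce it to elementary steps.

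Compton and Schramm [2026] point out the link between heteroskedastic regression and oblivious outliers. They also note that traditional estimators need $m\gg\sqrt n$, and they give a more elaborate polynomial-time estimator that works for $m\gg d^{3/4}n^{1/4}$. This threshold is better than ours. Their theorem assumes identically distributed sub-Gaussian covariates and a known bound on $\|\beta\|$, so it does not contain Theorem 1.1, in which $\mathcal D_i$ may vary together with $\sigma_i$.

## 2 PRELIMINARIES AND ASSUMPTIONS

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Thus $\|xx^\top\|_F=\|x\|^2$, and $|v^\top Mv|\le\|M\|_F$ for unit $v$. For symmetric matrices, $M\succeq M'$ means that $M-M'$ is positive semidefinite. Logarithmic factors are suppressed in $\tilde O(\cdot)$.

**Assumptions.** We use the two assumptions of Chaudhary and Bhaskara [2026].

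1. (Scaling) Every $x$ in the support of any $\mathcal D_i$ has $\|x\|\le1$.
2. (Well-Spread) For every set $\tau\subseteq[n]$ of size $2d$, with probability at least $0.9$,
$$\sum_{i\in\tau}x_ix_i^\top\succeq c^2I.$$

The last display says that the matrix with columns $(x_i)_{i\in\tau}$ has $d$th singular value at least $c$. Their proof of Theorem 1.1 needs this to remain true after any one column is deleted. That condition implies ours, and we do not need it. Decreasing the constant $c$ only weakens the assumption, so we take $0<c\le1$.

The Well-Spread assumption enters only through the following lemma.

**Lemma 2.1.** *Let $m\ge2d$, and define*

$$A:=\sum_{i=1}^n\mathbb 1_{|\eta_i|\le1}\,x_ix_i^\top,\qquad \lambda:=\frac{0.3\,c^2m}{d}.$$

*Then $\mathbb EA\succeq\lambda I$.*

*Proof.* Fix a set $G$ of $m$ sources with $\sigma_i\le1$. Since each $x_ix_i^\top$ is positive semidefinite, every $2d$-subset $\tau\subseteq G$ has $\sum_{i\in\tau}\mathbb E[x_ix_i^\top]\succeq0.9c^2I$. Averaging over all such $\tau$ gives

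$$\frac{2d}{m}\sum_{i\in G}\mathbb E[x_ix_i^\top]\succeq0.9c^2I.$$

For $i\in G$, the event $|\eta_i|\le1$ is independent of $x_i$ and has probability at least $2/3$. Hence $\mathbb EA\succeq\frac23\cdot\frac m{2d}\cdot0.9c^2I=\lambda I$. $\square$

## 3 REGRESSION WITH CLIPPED RESIDUALS

Let $\psi(s):=\max(-2,\min(s,2))$. This function is odd, nondecreasing, bounded by $2$ in absolute value, and equal to the identity on $[-2,2]$.

---

**Algorithm 1: Huber Regression**

**Input:** One observation $(x_i,y_i)$ from each source $i\in[n]$.

**Output:** Any solution $b=\hat\beta$ of

$$\sum_{i=1}^n\psi\big(y_i-\langle x_i,b\rangle\big)\,x_i=0. \tag{2}$$

---

A solution always exists. Indeed, $H(s):=\int_0^s\psi$ is nonnegative, convex and differentiable, and it tends to infinity with $|s|$. So $\sum_iH(y_i-\langle x_i,b\rangle)$ attains a minimum as the residual vector ranges over its affine subspace of $\mathbb R^n$. The minimizers $b$ are exactly the solutions of (2).

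### 3.1 BOUNDING THE ERROR

**Lemma 3.1.** *For all $\eta\in\mathbb R$, $a\in[-1,1]$ and $r\ge0$,*

$$a\big(\psi(\eta)-\psi(\eta-ra)\big)\ \ge\ \min(r,1)\,a^2\,\mathbb 1_{|\eta|\le1}.$$

*Proof.* The left side vanishes at $r=0$ and is nondecreasing in $r$, for either sign of $a$. This settles the case $|\eta|>1$. If $|\eta|\le1$ and $r\le1$, both arguments of $\psi$ lie in $[-2,2]$, so equality holds. The case $r>1$ follows from $r=1$ by monotonicity. $\square$

*Proof of the error bound in Theorem 1.2.* Define

$$Z:=\sum_{i=1}^n\psi(\eta_i)\,x_i,\qquad W:=\|Z\|+\|A-\mathbb EA\|_F.$$

Let $\hat\beta$ be any solution of (2). Write $\hat\beta-\beta=rv$ with $r\ge0$ and $\|v\|=1$, and put $a_i:=\langle x_i,v\rangle\in[-1,1]$. Taking the inner product of (2) with $v$ gives $\sum_ia_i\psi(\eta_i-ra_i)=0$. Summing Lemma 3.1 over the pairs $(\eta_i,a_i)$ therefore yields

$$\min(r,1)\,v^\top Av\ \le\ \langle Z,v\rangle\ \le\ \|Z\|.$$

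The hypothesis implies $m\ge2d$, so Lemma 2.1 gives $\lambda\le v^\top Av+\|A-\mathbb EA\|_F$. This holds for all unit vectors at once, including our data-dependent $v$. Multiplying by $\min(r,1)\le1$, we obtain

$$\lambda\min(r,1)\le W. \tag{3}$$

Both $Z$ and $A-\mathbb EA$ are sums of $n$ independent terms of mean zero. For $Z$, this is because $\psi$ is odd and $\eta_i$ is symmetric and independent of $x_i$. Variances add, so

$$\mathbb E\|Z\|^2\le\sum_i4\,\mathbb E\|x_i\|^2\le4n,\qquad \mathbb E\|A-\mathbb EA\|_F^2\le\sum_i\mathbb E\|x_i\|^4\le n.$$

Thus $\mathbb EW\le3\sqrt n$, and by Markov's inequality $W<30\sqrt n$ with probability at least $9/10$. On this event, (3) gives

$$\min(r,1)<\frac{30\sqrt n}{\lambda}=\frac{100\,d\sqrt n}{c^2m}\le1.$$

The minimum is therefore $r=\|\hat\beta-\beta\|$, which proves the bound. $\square$

The running times in Theorem 1.2 come from standard methods for solving (2). Appendix A gives the details.

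### 3.2 TWO OBSERVATIONS PER SOURCE

*Proof of Theorem 1.1.* Discard the second observation of every source. Once $n\ge(100d/c^2)^3$, the hypothesis $m\ge n^{5/6}$ implies $m\ge100\,d\sqrt n/c^2$, so Theorem 1.2 applies. Since $m\le n$, its error bound satisfies

$$\frac{100\,d\sqrt n}{c^2m}\ \le\ \frac{100}{c^2}\cdot\frac{d}{n^{1/6}}\left(\frac{n^5}{m^6}\right)^{1/3}=O\left(d^3\left(\frac{n^5}{m^6}\right)^{1/3}\right).\qquad\square$$

**Growing dimension.** The hypothesis of Theorem 1.2 can fail only when $d^3(n^5/m^6)^{1/3}>10^{-4}c^4\,d\,n^{2/3}$. So even if $d$ grows with $n$, we cover every case in which the rate in Theorem 1.1 is $o(n^{2/3})$. The original proof (Appendix G of that paper) needs its per-coordinate error bound to be below $1$.

**Higher confidence.** Although Theorem 1.1 does not require it, (3) also gives small failure probabilities. The bounded differences inequality [McDiarmid, 1989] states that if a function $f$ of $n$ independent variables changes by at most $L$ when one variable is changed, then $\Pr[f\ge\mathbb Ef+s]\le\exp(-2s^2/(nL^2))$. As a function of the pairs $(x_i,\eta_i)$, the variable $W$ satisfies this with $L=4+2=6$. So with probability at least $1-\delta$,

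$$\min\big(\|\hat\beta-\beta\|,1\big)\le\frac{10\,d\sqrt n}{c^2m}\left(1+\sqrt{2\ln(1/\delta)}\right).$$

For fixed $d$, $m\ge n^{1-1/(4d)}$ and large $n$, the choice $\delta=n^{-2d}$ gives error $\tilde O(d^{3/2}\sqrt n/m)$. Since $\sqrt n/m\le n^{2d-1/2}/m^{2d}$, this also recovers the one-observation result of Chaudhary and Bhaskara [2026, Theorem 3.2].

## 4 CONCLUSION AND OPEN PROBLEMS

Clipping the residuals proves the theorem of Chaudhary and Bhaskara with one observation per source, a smaller error and fewer accurate sources. The estimator needs no knowledge of $m$, $c$ or $\|\beta\|$. Gaussianity was used only to ensure that all errors are symmetric, and that $m$ of them each lie in $[-1,1]$ with probability at least $2/3$.

Our argument stops at $m\approx\sqrt n$, because arbitrarily noisy sources still contribute to $Z$. It would be interesting to find a comparably short proof that reaches the $n^{1/4}$ threshold of Compton and Schramm [2026] when each source has its own measurement distribution.

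## References

Siddhant Chaudhary and Aditya Bhaskara. Linear regression with heteroskedastic errors. In *Conference on Uncertainty in Artificial Intelligence*, PMLR 337:1054–1080, 2026.

Spencer Compton and Tselil Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

Spencer Compton and Gregory Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. In *ACM Symposium on Theory of Computing*, pages 194–200, 2024.

Tommaso d'Orsi, Gleb Novikov, and David Steurer. Consistent regression when oblivious outliers overwhelm. In *International Conference on Machine Learning*, 2021. arXiv:2009.14774.

Herbert Edelsbrunner, Joseph O'Rourke, and Raimund Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15(2):341–363, 1986.

Peter J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101, 1964.

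Peter J. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. *Annals of Statistics*, 1(5):799–821, 1973.

Svante Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3):234–248, 2004.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

Yingyu Liang and Hui Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. In *Conference on Learning Theory*, PMLR 125:2712–2737, 2020.

Olvi L. Mangasarian and David R. Musicant. Robust linear and support vector regression. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(9):950–955, 2000.

Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

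Efthymios Tsakonas, Joakim Jaldén, Nicholas D. Sidiropoulos, and Björn Ottersten. Convergence of the Huber regression M-estimate in the presence of dense outliers. *IEEE Signal Processing Letters*, 21(10):1211–1214, 2014.

Víctor J. Yohai and Ricardo A. Maronna. Asymptotic behavior of M-estimators for the linear model. *Annals of Statistics*, 7(2):258–268, 1979.

## Appendix

## A PROOF OF THE RUNNING TIMES IN THEOREM 1.2

**Rational input.** We have $H(s)=\min_z\{\frac12(s-z)^2+2|z|\}$, with the minimum attained at $z=s-\psi(s)$. So, as in Mangasarian and Musicant [2000], equation (2) is solved by the convex quadratic program

$$\min_{b,z,w}\ \sum_{i=1}^n\left[\tfrac12\big(y_i-\langle x_i,b\rangle-z_i\big)^2+2w_i\right]\quad\text{subject to }-w_i\le z_i\le w_i.$$

Convex quadratic programs with rational data can be solved exactly in time polynomial in their length [Kozlov et al., 1980].

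**Real input.** Ignore indices with $x_i=0$. The hyperplanes $\langle x_i,b\rangle=y_i\pm2$ divide $\mathbb R^d$ into at most $(2n+1)^d$ full-dimensional cells, which can be listed with $n^{O(d)}$ arithmetic operations [Edelsbrunner et al., 1986]. On the closure of a cell, (2) is a linear system whose matrix is $\sum x_ix_i^\top$, summed over the indices that are not clipped in that cell. Solve every such system that is nonsingular, and return a result that satisfies (2), or $0$ if there is none.

This procedure finds a solution on the event $W<30\sqrt n$ of Section 3.1. To see this, take any solution $\hat\beta$ and a cell whose closure contains it. We showed that $\|\hat\beta-\beta\|<1$. Hence every index with $|\eta_i|\le1$ has its residual at $\hat\beta$ in $(-2,2)$, and is not clipped in that cell. The matrix $M$ of the cell thus satisfies $M\succeq A\succeq(\lambda-W)I$. Since $W<30\sqrt n\le\lambda$, this system is nonsingular, and solving it yields $\hat\beta$. $\square$
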